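# A short proof of logarithmic approximation ratios for discrimination of attractors with noisy nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Ching, Guo and Akutsu studied how to select few sensor nodes that distinguish $m$ attractors when each may have $K$ noisy nodes. They stated the approximation ratio $1+\ln(M(2K+1))$, where $M=\binom m2$, for singleton attractors and, under a side condition, for periodic attractors. We treat both cases by one short counting argument. It proves their singleton theorem in full. Their periodic theorem is false as stated, even for period two. A simpler algorithm, with no side condition, has ratio $1+\ln(MP)$, where $P$ is the largest period. It has the stated ratio whenever the optimum is at least $P$. With a preliminary search, the stated ratio is attained in polynomial time for every fixed $P$.

**Keywords:** Boolean networks; attractors; sensor nodes; set multicover; greedy algorithm

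## 1 Introduction

Attractors of a Boolean network (BN) serve as models of cell types, so a small set of nodes that tells them apart is a model of a set of marker genes. The problem of finding such a set was studied for noise-free data in [1, 2]. Cheng, Ching, Guo and Akutsu [3] allowed $K$ noisy nodes per attractor and stated the ratio $1+\ln(M(2K+1))$ for two greedy algorithms. The algorithm for periodic attractors adds two nodes at a time, and its guarantee assumes a condition on the run [3, Theorem 2]. The algorithm for singleton attractors adds one node at a time [3, Theorem 3]. All our references to [3] are to its arXiv version.

The singleton problem is a case of set multicover, for which the greedy method of Johnson [4] and Lovász [5] is well understood. One kind of analysis assigns prices to the covered elements, as in [3], [6] and the recent proof for tuple domination in [7]. A shorter kind follows the geometric decay of the unmet demand [8]. The closest result is recorded by Cui [9], who refers to Gørtz and Wirth [10] for the argument. It is the singleton case of our Theorem 1. We use this standard decay argument, and claim neither it nor the singleton bound as new.

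In this paper we show that periodic attractors need no further argument. We impose one covering constraint for each relative phase of two attractors, after which a single count handles both problems. The proof uses no node pairs, side condition, prices, multiset operations or harmonic sums, and it quotes no earlier result.

This proves [3, Theorem 3] at full strength and for the original algorithm. We cannot do the same for [3, Theorem 2], because it is false: the pair algorithm can have ratio $\Omega(\sqrt m)$ while the side condition holds (Proposition 1). We therefore replace that algorithm. The replacement has the stated ratio whenever the optimum is at least the average greatest common divisor of two periods. A preliminary search removes this restriction, in polynomial time when the periods are bounded. For arbitrary periods, the polynomial-time ratio that we prove is $1+\ln(MP)$.

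## 2 Discrimination of Periodic Attractors with Noisy Nodes

Table 1 collects the notation. Period one is allowed throughout.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $V$, $n$ | The set of nodes and its size |
| $m\ge2$, $M=\binom m2$ | The numbers of attractors and of pairs of attractors (POAs) |
| $p(i)$, $P$ | The period of $Att_i$ and the largest period |
| $N$ | $\sum_{i<j}\gcd(p(i),p(j))$, so that $M\le N\le MP$ |
| $q$ | $2K+1$ |
| $k$ | The minimum size of a discriminator |

Let $a_i(v,\tau)$ be the value of node $v$ in $Att_i$ at time $\tau$, extended periodically to all integers $\tau$. The nodes on which $Att_i$ and $Att_j$ disagree at relative phase $t$ form the set
$$
B_{ij}(t)=\{v\in V : a_i(v,\tau)\ne a_j(v,\tau+t)\text{ for some }\tau\}.
$$
In this notation, the distance of [3] on a set $W\subseteq V$ is
$$
Dist(Att_i,Att_j,W)=\min_{t\in\mathbb Z}|W\cap B_{ij}(t)|.
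$$

**Definition 1** (**MinDattNN** [3]).
**Input:** Attractors $Att_1,\dots,Att_m$, given as $p(i)\times n$ binary matrices, and an integer $K\ge0$.
**Output:** A smallest *discriminator*, that is, a smallest $W\subseteq V$ with $Dist(Att_i,Att_j,W)\ge q$ for all $i<j$.

We assume throughout that a discriminator exists, which can be checked by testing $W=V$. Clearly $k\ge q$.

### 2.1 Exact Formulation of MinDattNN

Let $\mathcal B$ be the list of the $N$ sets $B_{ij}(t)$ with $i<j$ and $0\le t<\gcd(p(i),p(j))$. Entries with different indices are counted separately.

**Lemma 1.** *A set $W$ is a discriminator if and only if $|W\cap B|\ge q$ for every $B$ in $\mathcal B$.*

**Proof.** The minimum defining $Dist$ is at least $q$ exactly when all its terms are. The set $B_{ij}(t)$ does not change when $t$ increases by $p(j)$. Nor does it change when $t$ increases by $p(i)$, as we see by replacing $\tau$ with $\tau-p(i)$. Hence it depends only on $t$ modulo $\gcd(p(i),p(j))$. $\square$

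### 2.2 Approximation Algorithm for MinDattNN

Given $W$, call an entry $B$ of $\mathcal B$ *deficient* if $|W\cap B|<q$. The *gain* of a node $v\notin W$ is the number of deficient entries that contain it.

> **Algorithm PhaseGreedy**
> **Input:** attractors, integer $K$. **Output:** set of nodes $W$.
> 1. Compute $\mathcal B$ and set $W\gets\emptyset$.
> 2. While some entry is deficient, add to $W$ a node of $V\setminus W$ with maximum gain.
> 3. Return $W$.

Node pairs were introduced in [3] because a single node may fail to increase $Dist$. The next example shows why this does not obstruct PhaseGreedy.

**Example 1.** Let $Att_1=[00,11]$, $Att_2=[01,10]$ and $K=0$. Then $B_{12}(0)=\{v_2\}$ and $B_{12}(1)=\{v_1\}$. Either node alone gives distance $0$. Each nevertheless has gain $1$, because it rules out one phase.

**Theorem 1.** *On every instance that has a discriminator, PhaseGreedy returns in polynomial time a discriminator of size at most*
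$$
k\left(1+\ln\frac{Nq}{k}\right).
$$

**Proof.** Consider the total deficit
$$
R=\sum_{B\in\mathcal B}\max\{0,\;q-|W\cap B|\}.
$$
Initially $R=Nq$, and adding a node lowers $R$ by the gain of that node.

Let $W^*$ be a discriminator of size $k$. Each deficient $B$ contains at least $q-|W\cap B|$ nodes of $W^*\setminus W$. Summing over these $B$ shows that the gains of the nodes of $W^*\setminus W$ add up to at least $R$. So while $R>0$, some available node has gain at least $R/k$. Every iteration therefore lowers the integer $R$ by at least $1$, and multiplies it by at most $1-1/k\le e^{-1/k}$.

Thus the algorithm reaches $R=0$. By Lemma 1 its output is a discriminator, of some size $s\ge k$. After $s-k$ iterations there are still $k$ to come, so $R\ge k$ at that moment. Hence
$$
k\le Nq\,e^{-(s-k)/k},
$$
and taking logarithms gives the bound.

It remains to bound the running time. One set $B_{ij}(t)$ is found by comparing $n$ nodes at $\operatorname{lcm}(p(i),p(j))$ times, so the whole list takes $O(nMP^2)$ time. There are at most $n$ iterations, each taking $O(nN)$ time. $\square$

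**Corollary 1.** *For instances that have a discriminator, the following hold.*

*(a) PhaseGreedy has ratio at most $1+\ln N\le1+\ln(MP)$.*

*(b) If $k\ge N/M$, its ratio is at most $1+\ln(M(2K+1))$. This applies whenever $k\ge P$, and in particular whenever all periods are at most $2K+1$.*

*(c) For every fixed bound on the periods, MinDattNN has a polynomial-time algorithm with ratio at most $1+\ln(M(2K+1))$.*

**Proof.** Parts (a) and (b) follow from Theorem 1 by using $k\ge q$ and $k\ge N/M$, respectively, inside the logarithm.

For (c), first test all sets with fewer than $N/M$ nodes, in order of size. There are at most $(n+1)^{P-1}$ of them. The first discriminator found is optimal. If none is found, then $k\ge N/M$, and we run PhaseGreedy and apply (b). $\square$

Part (b) covers all four biological instances reported in [3, Section 4]. Three have $N/M=1$, and the other has $N/M=4$ and $k=7$.

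### 2.3 Failure of the Pair Algorithm for MinDattNN

This subsection explains why the algorithm had to be changed. The proofs above do not depend on it.

The *pair algorithm* [3, Algorithm 2] keeps a counter for each POA, initially zero. Call a POA *active* while its counter is below $q$. Each iteration selects a pair of unused nodes on which as many active POAs as possible have nonzero distance, and adds these distances to their counters. The algorithm stops when no POA is active, and it returns all of $V$ if the node pairs run out.

Let $W_r$ be the set selected after $r$ iterations, and let $W^*$ be an optimal solution. Theorem 2 of [3] asserts the ratio $1+\ln(Mq)$ provided that
$$
Dist(Att_i,Att_j,W_r)+Dist(Att_i,Att_j,W^*\setminus W_r)\ge q
\quad\text{for all } i<j \text{ and all } r. \tag{H}
$$

This already fails for $Att_1=[0000]$, $Att_2=[1000]$ and $K=0$. The unique optimum is $\{v_1\}$, condition (H) holds, and two nodes are returned, although the asserted ratio is $1$. The next proposition, proved in Appendix A, shows that changing the constants would not repair the statement.

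**Proposition 1.** *For all integers $K\ge0$ and $h\ge3$, there is an instance consisting of $m=h(h-1)$ period-two attractors of one BN with the following property. Every run of the pair algorithm stops before the node pairs run out, satisfies (H) for some optimal $W^*$, and returns at least $(h-1)k$ nodes.*

Here $M<h^4$, so the asserted ratio is less than $1+\ln q+4\ln h$. For example, $K=1$ and $h=13$ give a ratio of at least $12$, whereas $1+\ln(Mq)=1+\ln 36270<11.5$.

## 3 Discrimination of Singleton Attractors with Noisy Nodes

The problem **MinDSattNN** is the case of Definition 1 in which every period is one. The distance is then the Hamming distance on $W$. Algorithm 3 of [3] repeatedly selects an unused node that separates the most POAs, among those separated by fewer than $q$ selected nodes.

**Theorem 2.** *On every instance of MinDSattNN that has a discriminator, Algorithm 3 of [3] runs in polynomial time and has approximation ratio at most*
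$$
1+\ln M\;\le\;1+\ln(M(2K+1)).
$$

**Proof.** Each POA contributes exactly one entry to $\mathcal B$, namely the set of nodes that separate it. So the algorithm is PhaseGreedy and $N=M$. Apply Theorem 1 with $k\ge q$. $\square$

## Appendix A: Proof of Proposition 1

**The instance.** Put $M=\binom{h(h-1)}2$. Take nodes $y_1,\dots,y_h$ and disjoint groups $X_1,\dots,X_h$ of $2qM+q$ further nodes each. The update rules are
$$
y_i(\tau+1)=y_i(\tau),\qquad x(\tau+1)=y_i(\tau)\wedge\neg x(\tau)\quad(x\in X_i).
$$
For each $i<j$ we choose two attractors of period two. In both, $y_i=y_j=1$, all other nodes outside $X_i\cup X_j$ are $0$, and the nodes within a group share one value.

- In $A_{ij}$, the values of $(X_i,X_j)$ alternate between $(0,0)$ and $(1,1)$.
- In $A'_{ij}$, they alternate between $(0,1)$ and $(1,0)$.

Call $(A_{ij},A'_{ij})$ a *twin* POA. Its disagreement sets at phases $0$ and $1$ are $X_j$ and $X_i$, so
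$$
Dist(A_{ij},A'_{ij},W)=\min\{|W\cap X_i|,\,|W\cap X_j|\}. \tag{A.1}
$$
In any other POA, some group $X_c$ oscillates in one attractor and is constant in the other. The distance of that POA is therefore at least $|W\cap X_c|$. It follows that $W$ is a discriminator exactly when it contains at least $q$ nodes of every group. In particular, $k=qh$.

**Termination and condition (H).** The first $qM$ iterations use at most $2qM$ nodes, so they leave at least $q$ unused nodes in every group. During these iterations, every POA has nonzero distance on some unused node pair, by the preceding paragraph. Each of them therefore raises the counter of an active POA.

A counter can be raised at most $q$ times while its POA is active. So the algorithm stops within $qM$ iterations, with no active POA and with node pairs still available. Form $W^*$ from $q$ unused nodes of each group. This set is optimal, and $W^*\setminus W_r=W^*$ for every $r$. Hence (H) holds.

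**Size of the output.** By (A.1), a node pair raises at most one twin counter, and raises it by at most $1$. All $\binom h2$ twin counters reach $q$, so there are at least $q\binom h2$ iterations. The output therefore has at least
$$
2q\binom h2=(h-1)k
$$
nodes. $\square$

**Remark 1.** The error in [3] lies in its inequalities (1) and (4). They bound the distance on a union of node pairs from above by the contributions of the separate pairs. In (A.1), a pair inside $X_i$ and a pair inside $X_j$ each give distance $0$, while their union gives distance $2$.

**Remark 2.** As in [3, Example 2], we have discarded every node pair that meets a selected pair. Read literally, line 6 of [3, Algorithm 2] discards only pairs with the same first node or the same second node. Termination, condition (H) and the count of iterations are unchanged under that reading. The selected pairs still have distinct first nodes, so the ratio is at least $(h-1)/2$. This again exceeds $1+\ln(Mq)$ for large $h$.
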